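# The Worst-Case Price of Global Environment Shifts in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best-arm identification with Gaussian rewards of known common variance, when all means share an unknown shift that changes at announced times and each environment lasts at least two pulls. The *price* of the shifts is the factor by which a large budget must grow to match the stationary error probability, in the worst case over numbers of arms and classes of instances. We prove that a single change has price exactly 25/16. The price tends to 4 with the number of environments, even if every environment is arbitrarily long. Over all schedules of changes it is exactly 9/2. The upper bounds come from reductions that reproduce any translation-invariant stationary policy exactly in law. With $J$ environments the factor $\beta_J^2$ suffices, where $\beta_0=0$ and $\beta_j=1+\beta_{j-1}^2/4$, and no black-box reduction does better for any $J$. The lower bounds use very many arms. For unrestricted policies and a fixed $J\ge3$, the exact price remains open.

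## 1 Introduction

In fixed-budget best-arm identification (BAI), an agent spends a given number of noisy samples on a Multi-Armed Bandit (MAB) and then names the arm it believes to have the largest mean. Stationary policies save effort by comparing new samples with old ones. Srisawad, Branke and Tran-Thanh [1] introduced a model in which such comparisons are confounded. Arm $i$ has mean $\mu_i+s_j$ in environment $j$, and the agent learns when the environment changes but not by how much. Prices or adverts tested on days of varying demand are typical examples.

Those authors prove a consistency result for least squares and propose the LinLUCB policy. They also test a *Reduce-to-MAB* strategy, which subtracts the estimated shifts and passes the corrected rewards to a stationary policy. In their experiments little is lost relative to a stationary problem, particularly when environments are long. Each change adds only one unknown parameter, so one might hope for a policy that makes a bounded number of changes asymptotically free.

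We show that no such policy exists, and determine how much must be lost.

**Our contribution and organisation:** Section 2 defines the price of shifts and reviews earlier work. Section 3 gives two exact versions of Reduce-to-MAB, and Section 4 gives lower bounds. For Gaussian rewards and announced changes, the resulting worst-case budget factors are as follows.

| Schedules | Procedures | Budget factor |
|---|---|---|
| one change | all policies | $25/16$ |
| $J$ environments | black-box reductions | $\beta_J^2$ |
| $J$ environments, however long | all policies | tends to $4$ as $J\to\infty$ |
| every length equal to $m\ge2$ | all policies | $m^2/\lfloor m^2/4\rfloor$ |
| arbitrary lengths $\ge2$ | all policies | $9/2$ |

The lower bounds for all policies use structured classes with very many arms. They limit what can be guaranteed and do not contradict the small-scale experiments in [1]. Section 5 lists open questions. Full proofs are in the Supplementary Materials.

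**Notation:** We write $[K]=\{1,\dots,K\}$, $e_i$ for a standard basis vector, $\mathbf 1_U$ for the indicator vector of a set $U$, and $\Phi$ for the standard normal distribution function. For a matrix $A$, the transpose is $A'$, the pseudoinverse is $A^+$, and $A[u]=u'Au$. The positive semidefinite order is $\succeq$.

## 2 Problem Formulation & Related Work

### 2.1 The Price of Global Environment Shifts

A *schedule* is a list $\mathbf m=(m_1,\dots,m_J)$ of environment lengths $m_j\ge2$. Put $t_j=m_1+\dots+m_j$ and $T=t_J$. Pulling arm $i_t\in[K]$ at a time $t$ in environment $j$ gives
$$r_t=\mu_{i_t}+s_j+\epsilon_t ,$$
with independent $\epsilon_t\sim\mathcal N(0,1)$. The schedule and shifts are fixed in advance, and each change is announced before the next pull. Our policies do not know future change times. Our lower bounds hold even for policies that do.

A *class* $\mathcal C\subset\mathbb R^K$ is a bounded set of mean vectors, each with a unique best arm $i^*$. Its minimax probability of incorrect selection (PICS) is
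$$\mathrm{PICS}^*(\mathcal C;\mathbf m)=\inf_{\text{policies}}\ \sup_{\mu\in\mathcal C,\ s\in\mathbb R^J}\mathbb P(\hat i\ne i^*).$$
The stationary value $\mathrm{PICS}^*(\mathcal C;n)$ is the case of one environment of length $n$, with its one unknown offset.

The *price* of a family of schedules is the infimum of the $c$ with the following property. For each $K$ and all $n$ beyond a threshold depending on $K$,
$$\mathrm{PICS}^*(\mathcal C;\mathbf m)\le \mathrm{PICS}^*(\mathcal C;n)$$
for every class $\mathcal C\subset\mathbb R^K$ and every schedule in the family with $T\ge cn$. Let $\rho_J$ be the price of schedules with at most $J$ environments.

A policy is *invariant* if it uses rewards only through differences within an environment. Stationary round-robin, Successive Rejects, Sequential Halving and LUCB are invariant. Restricting to invariant policies does not change $\mathrm{PICS}^*$ (Lemma 1).

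A *reduction* runs an invariant stationary policy with budget $n$ as a black box, which it cannot inspect or rewind. The box requests an arm. The reduction makes any number of pulls, possibly none, and answers with a number. Only then does it see the next request. It must give all $n$ answers within $T$ pulls, and it outputs the box's recommendation.

A reduction is *exact* if the requests and recommendation have their stationary law for every box, $\mu$ and $s$. It is *$\varepsilon$-safe* if it never raises the box's PICS by more than $\varepsilon$.

### 2.2 Related Work

**Global shifts:** The model comes from [1], which contains no lower bound on PICS and no finite-budget guarantee. Zierahn et al. [2] treat bounded, unannounced shifts at fixed confidence, with worst-case bounds that match up to constant factors.

**Semiparametric bandits:** Kim, Kim and Oh [3] and Kim [4] place half of the pulls on an anchor arm. Kim shows that the resulting design variance is within a factor 4 of a linear-bandit benchmark. Our Rule B uses the same anchor idea. The lower bound in [4] is stated up to a constant, so it does not decide whether the 4 is needed. Theorem 2 shows that it is needed in the model of [1], against all adaptive policies.

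**Platform trials:** The value of old control samples under time trends is studied in [5, 6] for particular designs and estimators.

**Comparison of experiments:** For fixed Gaussian designs, a larger information matrix can simulate a smaller one [7]. Algorithm 1 is an online form of this fact, built from recursive residuals [8] and Gaussian data splitting [9].

**Other tools:** Lemma 1 is a Hunt–Stein argument, and Lemma 2 is a form of adaptive Gaussian composition [10]. Theorem 3 uses orthogonal signalling [11]. The tree in Theorem 2 is a noisy form of pointer chasing [12], and charging each pull to a single scale recalls [13]. The numbers $\beta_j/2$ are Moser's optimal stopping values [14].

### 2.3 Effect of Environment Change on Information

Suppose pull $t$ is the $k$th of its environment, with $k\ge2$. Let the vector $N$ count the earlier pulls of that environment, and let $\bar r$ be their mean reward. Define
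$$g_t=\sqrt{\tfrac{k-1}{k}}\Big(e_{i_t}-\frac{N}{k-1}\Big),\qquad z_t=\sqrt{\tfrac{k-1}{k}}\,(r_t-\bar r).$$
For $k=1$, put $g_t=0$ and let $z_t$ be an auxiliary standard normal variable. By orthogonality of the Helmert transform,
$$z_t=g_t'\mu+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1).\tag{1}$$
An invariant policy is one that sees only the residuals $z_t$.

For nonnegative weights $N$, define the matrix $\Lambda(N)$ by $\Lambda(N)[u]=\min_c\sum_iN_i(u_i-c)^2$. It is monotone and homogeneous in $N$. If $X,Y$ have totals $x,y>0$, and $\bar u_X,\bar u_Y$ are the corresponding weighted means of $u$, then
$$\Lambda(X+Y)[u]=\Lambda(X)[u]+\Lambda(Y)[u]+\frac{(\bar u_X-\bar u_Y)^2}{1/x+1/y}.\tag{2}$$
Hence the information matrix $L_t=\sum_{l\le t}g_lg_l'$ is the sum, over environments, of $\Lambda$ applied to their pull counts so far.

If $a$ of the $m$ pulls in an environment fall in a set $U$, its contribution to $L_t[\mathbf 1_U]$ is
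$$\frac{a(m-a)}m\le\min\{a,w(m)\},\qquad w(m):=\frac{\lfloor m^2/4\rfloor}{m}.\tag{3}$$
We have $(m-1)/4\le w(m)\le m/4$, so $w$ is nondecreasing. Put $W=\sum_jw(m_j)$. Then $2T/9\le W\le T/4$.

A heuristic explains our constants. A stationary policy that spends $x$ pulls on old arms and $n-x$ on a new one compares them with precision $x(n-x)/n$. If a change intervenes, that precision costs $4x(n-x)/n$ fresh pulls. The total is largest at $x=5n/8$, where it equals $25n/16$. Repeating the calculation gives
$$\max_v\{v\beta_{j-1}^2+4v(1-v)\}=\beta_j^2 .$$

## 3 Exact Reduce-to-MAB Policies

Subtracting estimated shifts leaves errors that are correlated across rewards. We instead keep a store $(Q,h)$ of unused information and withdraw independent residuals from it.

**Algorithm 1 (producing answers).** Start with $Q=0$ and $h=0$.

1. After each pull, set $Q\leftarrow Q+g_tg_t'$ and $h\leftarrow h+g_tz_t$.
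2. The first answer is $0$.
3. For request $k\ge2$, let $v$ be the vector $g_k$ obtained by treating the request sequence as one environment. An answer is allowed only if $Q\succeq vv'$. To give it, draw $\zeta\sim\mathcal N(0,1)$ and put
$$\tilde z=v'Q^+h+\sqrt{1-v'Q^+v}\;\zeta .$$
Answer with the mean of the previous answers plus $\sqrt{k/(k-1)}\,\tilde z$. Then set $Q\leftarrow Q-vv'$ and $h\leftarrow h-v\tilde z$.

Either of the following rules decides what to pull and when to answer.

**Rule A (few environments).** In environment $j$, let $X$ count the requests answered before it began. Let $Y$ count the later requests, including the pending one. Write $x,y$ for their totals. The target for arm $i$ is
$$\beta_jY_i+a\frac{X_i}{x},\qquad a=(2-\beta_j)^2x+\beta_j(\beta_j-1)y,$$
with the second term omitted for $j=1$. If some arm has fewer pulls in this environment than its target, pull it. Otherwise answer.

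**Rule B (many environments).** Let $r=\lceil\frac12\sqrt{T/K}\rceil$. Each arm $i\ne1$ has a credit $C_i$, initially zero. Suppose the pending request is for arm $i$, and $N_i$ requests for it have been answered. If $i=1$ or $C_i\ge N_i+1$, answer. Otherwise alternate between arms $i$ and $1$ for $2r$ pulls, stopping early if the environment ends. If this segment had $\ell$ pulls, add $w(\ell)$ to $C_i$.

**Theorem 1.** *Algorithm 1 is an exact reduction for budget $n$*

1. *under Rule A, on every schedule with $T\ge\beta_J^2n+J(K+4)$;*
2. *under Rule B, on every schedule with $W\ge n+\sqrt{KT}+2K$.*

Every PICS or opportunity-cost guarantee of an invariant stationary policy therefore transfers unchanged, instance by instance. Rule A needs neither $J$ nor $T$. Its factors begin $1,\ 1.5625,\ 1.93\ldots,\ 2.20\ldots$ and satisfy $\beta_J^2=4-(16+o(1))/J$. The proof is in Supplementary Materials B.

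## 4 Lower Bounds

### 4.1 Many Environments

Our main result says that $W$ is the true worst-case worth of a schedule with many environments.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $K$ and $\theta>0$ with the following property. For all large $n$, some class $\mathcal C\subset\mathbb R^K$ has $\mathrm{PICS}^*(\mathcal C;n)\le\varepsilon$, while*
$$\mathrm{PICS}^*(\mathcal C;\mathbf m)\ge1-\varepsilon$$
*for every schedule with $\max_jm_j\le\theta n$ and $W\le(1-\varepsilon)n$.*

Since $K$ and $\theta$ do not depend on $n$, each environment may be long enough to sample every arm arbitrarily often.

The arms form a tree in which the estimate of one arm determines which arm to measure next. Measuring one group of arms at a time costs a factor 4 by (3). The difficulty is that a policy can avoid this by trying several likely successors while it is still measuring their parent. We therefore require accurate estimates at many scales, and show that such speculation is negligible at one of them. The proof is in Supplementary Materials C.

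### 4.2 A Single Change

**Theorem 3.** *For every $p\in(0,1/2)$ and $c<25/16$ there is $K$ such that, for all large $n$, some class $\mathcal C\subset\mathbb R^K$ and some schedule with two environments and $T\ge cn$ satisfy*
$$\mathrm{PICS}^*(\mathcal C;n)\le p<\mathrm{PICS}^*(\mathcal C;\mathbf m).$$

One unknown shift can thus require 56% more samples, at any target error below one half. The proof is in Supplementary Materials D.

**Corollary.** *We have $\rho_2=25/16$, $\rho_J\le\beta_J^2<4$ and $\lim_J\rho_J=4$. Schedules of constant length $m$ have price $m/w(m)$. The family of all schedules has price $9/2$.*

*Proof.* Theorem 1 and Lemma 1 give the upper bounds, and Theorem 3 gives $\rho_2\ge25/16$. For $J\ge4/\theta$, apply Theorem 2 to $J$ environments of length $\lfloor4(1-\varepsilon)n/J\rfloor$ to get $\rho_J\ge4(1-\varepsilon)$. For constant length $m$, apply it to $\lfloor(1-\varepsilon)n/w(m)\rfloor$ environments. Finally, $3/w(3)=9/2$. ∎

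In this sense the most expensive length is three, rather than the length two used as the worst-case scenario in [1].

### 4.3 Reductions with Any Number of Environments

**Theorem 4.** *For every $J\ge1$ and $c<\beta_J^2$ there are $K$ and $\varepsilon>0$ such that, for all large $n$, some schedule with $J$ environments and $T\ge cn$ admits no $\varepsilon$-safe reduction for $K$ arms and budget $n$.*

Rule A is therefore optimal among reductions for all $J$ simultaneously. The proof is in Supplementary Materials E. The original Reduce-to-MAB strategy revises past rewards, so it is not a reduction in our sense. Like LinLUCB, it is covered by Theorems 2 and 3.

## 5 Conclusion and Discussion

Announced global shifts cost a constant factor in budget, and long environments do not remove this cost in the worst case. Exact reduction to a stationary policy attains the best possible factor for one change and in the limit of many changes.

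Two questions remain. For fixed $J\ge3$ we have not shown that $\rho_J=\beta_J^2$, since a policy that speculates and backtracks might beat every reduction. We have also not determined the price for a given small number of arms, where it can be lower. Our construction for Theorem 2 uses far more arms than any application would.

# Supplementary Materials

## A Two Lemmas

**Lemma 1.** *Fix a schedule, a bounded set of instances and $\delta>0$. For every policy or reduction there is an invariant one whose outputs, on each of these instances, are within total variation $\delta$ of the original outputs under suitable random shifts. In particular, $\mathrm{PICS}^*$ is an infimum over invariant policies.*

*Proof.* Take independent shifts $s_j\sim\mathcal N(0,A^2)$. The run is a function of the noise, the internal randomness and the first rewards $F_1,\dots,F_J$ of the environments. Given the noise, the randomness and $F_1,\dots,F_{j-1}$, we have $F_j\sim\mathcal N(\mu_{i_t}+\epsilon_t,A^2)$, where $t=t_{j-1}+1$.

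The invariant version feeds the procedure $r_t-F_j+F_j'$ throughout environment $j$, with independent $F'_j\sim\mathcal N(0,A^2)$. Its run is the same function with $F'_j$ in place of $F_j$. By the chain rule, the KL divergence between the runs is at most $J(\|\mu\|_\infty^2+1)/(2A^2)$. Take $A$ large and apply Pinsker's inequality. ∎

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be the laws of an invariant procedure under $\mu$ and $\mu+u$. Let $G$ be an event determined by its internal randomness and first $t$ residuals, and suppose $L_t[u]\le I$ on $G$. Then*
$$\mathbb P'(G)\ge\Phi\big(\Phi^{-1}(\mathbb P(G))-\sqrt I\big).$$

*Proof.* The numbers $a_l=g_l'u$ are predictable. Stop after $t$ pulls, or earlier if the next pull would make $\sum a_l^2$ exceed $I$. Append one unit-variance Gaussian observation, with mean $0$ under $\mathbb P$ and $(I-\sum a_l^2)^{1/2}$ under $\mathbb P'$. This experiment still determines $G$.

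Its likelihood ratio is $e^{S-I/2}$, where $S=\sum a_l\xi_l$ includes the appended term. The squared coefficients now sum to $I$, so $\mathbb E e^{\lambda S-\lambda^2I/2}=1$ for all $\lambda$. Hence $S\sim\mathcal N(0,I)$ under $\mathbb P$. The Neyman–Pearson lemma gives the claim. ∎

## B Analysis of the Reductions

**Proof of Theorem 1.**

*Exactness.* Let $\mathcal H$ consist of the box's randomness and the answers so far. For a fixed schedule, $\mathcal H$ determines $Q$ and the next operation under either rule. We show by induction over operations that
$$h\mid\mathcal H\sim\mathcal N(Q\mu,Q).$$
A pull preserves this by (1).

For an answer, $Q\succeq vv'$ implies $QQ^+v=v$ and $v'Q^+v\le1$. Thus, given $\mathcal H$, we have $\tilde z\sim\mathcal N(v'\mu,1)$ and $\mathrm{Cov}(h,\tilde z)=v$. It follows that $h-v\tilde z$ is conditionally independent of $\tilde z$, with mean $(Q-vv')\mu$ and covariance $Q-vv'$. This completes the induction.

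The box therefore sees residuals with the stationary law (1). If $N$ counts the answered requests, then $Q=L_t-\Lambda(N)$. It remains to check that $L_t\succeq\Lambda(N+e_i)$ whenever a rule answers a request for $i$, and that it gives $n$ answers in time.

*Rule A.* Let $R$ count the pulls in the current environment. By induction it suffices to show that $\Lambda(R)\succeq\Lambda(X+Y)-\Lambda(X)$ when the targets are met. This is immediate for $j=1$.

For $j\ge2$, put $\beta=\beta_j\in(1,2)$. By monotonicity and (2),
$$\Lambda(R)[u]\ge\Lambda(Y)[u]+\frac{(\bar u_X-\bar u_Y)^2}{1/a+1/(\beta y)}.$$
Cauchy–Schwarz gives
$$a\Big(\frac1x+\frac{\beta-1}{\beta y}\Big)\ge\big((2-\beta)+(\beta-1)\big)^2=1.$$
Equivalently, $1/a+1/(\beta y)\le1/x+1/y$. By (2), the answer is allowed.

Let $x_j$ be the number of answers given by the end of environment $j$, with $x_0=0$, and suppose $x_J<n$. Targets only increase within an environment, and no count exceeds its target by more than one. Therefore
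$$m_j\le(2-\beta_j)^2x_{j-1}+\beta_j^2(x_j-x_{j-1}+1)+K\le\beta_j^2x_j-\beta_{j-1}^2x_{j-1}+K+4,$$
where we used $4(\beta_j-1)=\beta_{j-1}^2$. Summing gives $T<\beta_J^2n+J(K+4)$, a contradiction.

The gaps $\delta_j=2-\beta_j$ satisfy $\delta_j=\delta_{j-1}-\delta_{j-1}^2/4$. Hence $1/\delta_j-1/\delta_{j-1}\to1/4$, which gives the expansion stated after the theorem.

*Rule B.* By (2), $\Lambda$ is superadditive over segments, so $L_t[u]\ge\sum_{i\ne1}C_i(u_i-u_1)^2$. Also $\Lambda(N)[u]\le\sum_iN_i(u_i-u_1)^2$ for every $N$. Every answer is therefore allowed.

Suppose the budget ends with fewer than $n$ answers. An environment of length at most $2r$ has earned credit $w(m_j)$, and a longer one at least $w(m_j)-1/4$. The total credit is thus at least $W-T/(8r)$. A segment earns at most $r/2$, so $C_i\le N_i+1+r/2$ at all times. The number of answers is consequently at least
$$W-\frac T{8r}-K\Big(1+\frac r2\Big)\ge W-\sqrt{KT}-2K\ge n,$$
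a contradiction. ∎

## C Analysis of Many Environments

**Proof of Theorem 2.** Put
$$\alpha=\varepsilon/8,\qquad \phi(q)=\sqrt{\frac q{1+q}},\qquad \eta=\frac{\phi(1)-\phi(1-\alpha)}3 .$$
The function $\phi$ is increasing and concave. We will choose large constants $\gamma,M,d,H$, in that order, depending only on $\varepsilon$. Here $M$, $d$ and $H/\eta$ are integers. Set
$$D=d^d,\qquad\theta=\alpha/D,\qquad y=\lfloor(1-2\alpha)n/D\rfloor .$$
For large $n$ we have $y\ge n/(2D)$, and every schedule in the theorem satisfies
$$W\le(1-4\alpha)yD,\qquad T\le5yD\le5n,\qquad w(m_j)\le\alpha y.\tag{4}$$

### C.1 The class

Take a rooted tree with $D$ levels of inner nodes, followed by a level of leaves. Each inner node has one outgoing edge for each multiple of $\eta/\sqrt n$ in $[-2H/\sqrt n,\,2H/\sqrt n]$, labelled by that number.

The arms are the nodes of the tree, one baseline arm of mean $0$, and $M$ finalists. Their number does not depend on $n$. Draw the means of the inner nodes independently from $\mathcal N(0,1/(\alpha y))$.

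Consider a leaf whose path has inner nodes $v_1,\dots,v_D$ and outgoing labels $\lambda_1,\dots,\lambda_D$. For each of the $d$ *scales* $b\in\{1,d,\dots,d^{d-1}\}$, cut the levels into consecutive blocks of $b$. Define
$$\Delta_k=\frac1b\sum_{l\in\text{block }k}(\lambda_l-\mu_{v_l}),\qquad f_k=\exp(-yb\,\Delta_k^2/2).$$
The leaf is *good* if, at every scale, the average of the $f_k$ is at least $\phi(1)-2\eta$.

Draw $\omega$ uniformly from $[M]$, independently of the inner means. The remaining means are as follows.

- Good leaves have mean $-\gamma\omega/\sqrt n$, and the other leaves have mean $0$.
- Finalist $\omega$ has mean $(H+\gamma)/\sqrt n$, and the other finalists have mean $H/\sqrt n$.

Let $\mathcal C$ consist of the resulting instances whose inner means all lie in $(-H/\sqrt n,H/\sqrt n)$. On $\mathcal C$, finalist $\omega$ is the unique best arm. The number of nodes is polynomial in $H$, and each inner mean has variance at most $2D/(\alpha n)$. So $\mathcal C$ has prior probability at least $1-\alpha$ for large $H$.

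### C.2 A stationary policy

Pull the baseline $\lfloor\alpha n\rfloor$ times. Starting at the root, pull the current node $y$ times, subtract the baseline average from its average, and follow the edge with the nearest label. Pull the resulting leaf $\lfloor\alpha n\rfloor$ times. Recommend the finalist $k$ for which $-\gamma k/\sqrt n$ is nearest to the leaf average minus the baseline average. This policy is invariant and uses at most $n$ pulls.

Fix $\mu\in\mathcal C$. For large $H$, all $D$ estimates lie in the range of the labels with probability at least $1-\alpha$. In that case $\sqrt{yb}\,\Delta_k$ is a sum of three terms:

- a standard normal variable $Z_k$, independent across the blocks of a given scale;
- a rounding error of size at most $\eta/2$;
- a baseline error of size at most $\sqrt{n/d}\,|\bar\epsilon|$, where $\bar\epsilon\sim\mathcal N(0,1/\lfloor\alpha n\rfloor)$.

For large $d$, the last bound is at most $\eta/2$ with probability at least $1-\alpha$.

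We have $\mathbb Ee^{-Z_k^2/2}=\phi(1)$, and each scale has at least $d$ blocks. By Hoeffding's inequality, the average of $e^{-Z_k^2/2}$ is at least $\phi(1)-\eta$ at every scale, except with probability $de^{-2\eta^2d}\le\alpha$. Since $e^{-z^2/2}$ is 1-Lipschitz, the leaf reached is then good.

For large $\gamma$, the noise in the final difference exceeds $\gamma/(2\sqrt n)$ in size with probability at most $\alpha$. Hence $\mathrm{PICS}^*(\mathcal C;n)\le4\alpha\le\varepsilon$.

### C.3 Under shifts, good leaves are not found

Fix an invariant policy and a schedule satisfying (4). Let $\mathbb P_0$ be the law obtained by drawing the inner means and $\omega$ as above, but giving every leaf mean $0$ and every finalist mean $H/\sqrt n$. Goodness is still defined by the inner means.

**Lemma 3.** *For large $d$ and every $t\le T$, we have $\mathbb P_0(i_t\text{ is a good leaf})\le de^{-\eta^2d}$.*

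*Proof.* We consider only the first $t$ pulls.

*Step 1: one scale has little waste.* For $b\in\{1,d,\dots,d^d\}$, the *$b$-head* of an inner node is its ancestor, possibly itself, on the first level of its block of $b$ levels.

Suppose $i_t$ is a leaf, with path $\Pi$. A pull of an inner node is *wasted at scale $b$* if the node's $db$-head lies on $\Pi$ but its $b$-head does not. Once a head lies on $\Pi$, all coarser heads do too. Each pull is therefore wasted at no more than one scale, and some scale has at most $T/d$ wasted pulls.

*Step 2: short advice identifies the path online.* Fix a scale $b$, and put $V=yb$ and $B=D/b$. A $b$-head is *opened* at the first time that the nodes with this $b$-head have together received at least $\alpha V$ pulls. By (4) there are at most $5B/\alpha$ openings. Number them in time order.

An *advice* is a pair $(\mathcal A,\mathcal E)$ of subsets of $\{1,\dots,\lfloor5B/\alpha\rfloor\}$, each of size at most $\nu=5B/(\alpha d)$. It *accepts* opening $l$ if $l\notin\mathcal E$ and some opening $l'\le l$ with $l'\in\mathcal A$ has the same $db$-head. Acceptance can be decided at the time of the opening.

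For $S\le d\nu$ we have $\sum_{i\le\nu}\binom Si\le d^\nu(1+1/d)^S\le(ed)^\nu$. The number of advices is therefore at most
$$(ed)^{10B/(\alpha d)}\le e^{\eta^2B}\tag{5}$$
for large $d$.

At the scale found in Step 1, some advice is *correct*, meaning that it accepts exactly the openings of heads on $\Pi$. To construct it:

- For each $db$-head on $\Pi$, put in $\mathcal A$ the first opening with that $db$-head, if there is one. Then $|\mathcal A|\le B/d\le\nu$.
- Put in $\mathcal E$ the openings off $\Pi$ whose $db$-head is on $\Pi$. Each accounts for at least $\alpha V$ wasted pulls of its own, so $|\mathcal E|\le T/(d\alpha V)\le\nu$.

*Step 3: a bound for each fixed advice.* Fix any scale and any advice, correct or not. Place a marker at the root. Whenever an accepted opening occurs at a descendant of the marker, move the marker there. Finally, at time $t$, move it to $i_t$ if this is a leaf below it, and otherwise to the leftmost leaf below it.

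Let $U_k$ be the $b$ nodes in block $k$ of the marker's path, and define $\Delta_k,f_k$ along this path. Let $\tau_k$ be the time at which the marker passes below $U_k$, with $\tau_0=0$. These are nondecreasing stopping times. At time $\tau_k$, the set $U_k$ and its outgoing labels on the path are known. Put
$$q_k=\alpha+L_{\tau_k}[\mathbf 1_{U_k}]/V .$$

Let $\mathcal F_k$ be generated by the policy's randomness, the residuals up to $\tau_k$, and the means of $U_1,\dots,U_{k-1}$. Under $\mathbb P_0$ only the inner means are unknown. Sampling and stopping depend on them only through the residuals. By (1), their posterior at time $\tau_k$ is therefore Gaussian, with precision matrix $\alpha yI+L_{\tau_k}$ restricted to the inner nodes.

Conditioning on the means of earlier blocks deletes their rows and columns. The remaining precision matrix $P$ satisfies $P[\mathbf 1_{U_k}]=Vq_k$. By Cauchy–Schwarz,
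$$\mathrm{Var}(\Delta_k\mid\mathcal F_k)=\frac{P^{-1}[\mathbf 1_{U_k}]}{b^2}\ge\frac1{Vq_k}.$$

A Gaussian variable $Z$ with any mean and variance $\sigma^2$ has $\mathbb Ee^{-Z^2/2}\le(1+\sigma^2)^{-1/2}$. Thus $\mathbb E_0[f_k\mid\mathcal F_k]\le\phi(q_k)$. Each $f_k$ lies in $[0,1]$ and is $\mathcal F_{k+1}$-measurable, where we set $\tau_{B+1}=t$. The Azuma–Hoeffding inequality gives
$$\mathbb P_0\Big(\sum_{k=1}^B\big(f_k-\phi(q_k)\big)\ge\eta B\Big)\le e^{-2\eta^2B}.\tag{6}$$

*Step 4: correct advice leaves too little information.* Suppose $i_t$ is a good leaf. Take the scale from Step 1 and a correct advice. The marker then follows $\Pi$.

If the head of $U_k$ is opened, the marker is at or below it from that time on. Hence $U_k$ receives fewer than $\alpha V$ pulls strictly before $\tau_{k-1}$. By (3), the contributions to $L_{\tau_k}[\mathbf 1_{U_k}]$ are bounded as follows.

- Environments with $t_j<\tau_{k-1}$ contribute at most $\alpha V$ together.
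- An environment with $\tau_{k-1}\le t_j<\tau_k$ contributes at most $w(m_j)$. Each $j$ is of this type for at most one $k$.
- The environment containing $\tau_k$ contributes at most $\alpha V$, by (4).

The average of the $q_k$ is thus at most $3\alpha+W/(yD)\le1-\alpha$. By Jensen's inequality, the average of the $\phi(q_k)$ is at most $\phi(1)-3\eta$. Since the leaf is good, the event in (6) occurs for this scale and advice.

A union bound over scales and advices, using (5), (6) and $B\ge d$, proves the lemma. ∎

### C.4 Completing the proof

Let $\mathbb P_1$ be the joint law of the inner means, $\omega$ and the run under the actual prior. Under $\mathbb P_0$ the run is independent of $\omega$. So any given pull, and the recommendation, equals finalist $\omega$ with probability at most $1/M$.

Let $u$ be the difference between the mean vectors used by the two laws. Since $L_T[u]\le\sum_tu_{i_t}^2$, the chain rule and Lemma 3 give
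$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\mathbb E_0L_T[u]\le\frac{5\gamma^2}2\Big(\frac1M+M^2de^{-\eta^2d}\Big).$$
Choose $M$, and then $d$, so large that $1/M+\sqrt{\mathrm{KL}/2}\le\alpha$. By Pinsker's inequality, the policy recommends finalist $\omega$ with $\mathbb P_1$-probability at most $\alpha$.

The class $\mathcal C$ has prior mass at least $1-\alpha$, so the policy's worst-case PICS on $\mathcal C$ is at least $1-2\alpha\ge1-\varepsilon$. Lemma 1 extends this bound to all policies. ∎

## D Analysis of a Single Change

**Proof of Theorem 3.** Fix a small $\delta>0$ and a large power of two $M$. Put $z=\Phi^{-1}(1-p)>0$ and
$$\kappa^2=\frac{2(1+\delta)\ln M}{5n/8},\qquad\gamma=2(1+\delta)z\sqrt{\frac{64}{15n}}.$$
Let $a_1,\dots,a_{M-1}\in\{\pm1\}^M$ be the nonconstant rows of a Sylvester–Hadamard matrix. They are orthogonal, and each sums to zero.

There are $M$ code arms, $M-1$ probes and one incumbent. The class consists of the instances $\mu^{k,\iota}$ with $k\in[M-1]$ and $\iota\in\{0,1\}$. In $\mu^{k,\iota}$:

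- code arm $i$ has mean $\kappa(a_{k,i}-1)$;
- probe $k$ has mean $\iota\gamma$, and the other probes have mean $0$;
- the incumbent has mean $\gamma/2$.

The best arm is the incumbent if $\iota=0$, and probe $k$ if $\iota=1$.

*Stationary policy.* Spread $x=M\lfloor5n/(8M)\rfloor$ pulls evenly over the code arms, obtaining the vector of averages $\bar r$. The statistics $\sqrt x\,a_l'\bar r/M$ are independent Gaussians of unit variance. Their means are $\kappa\sqrt x$ for $l=k$ and $0$ otherwise. Since $\kappa^2x\to2(1+\delta)\ln M$, their maximiser $\hat k$ equals $k$ with probability arbitrarily close to one when $M$, and then $n$, is large.

Spend the remaining pulls on probe $\hat k$. Recommend it if its average exceeds the overall code average by more than $\kappa+\gamma/2$, and otherwise recommend the incumbent. The noise in this comparison has variance $1/x+1/(n-x)\sim64/(15n)$. The PICS is therefore at most
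$$\mathbb P(\hat k\ne k)+\Phi(-(1+\delta)z)+o(1),$$
which is below $p$ for large $M$ and $n$.

*One change.* Take
$$m_1=\lfloor(1-2\delta)5n/8\rfloor,\qquad m_2=\lfloor(1-3\delta)15n/16\rfloor .$$
Then $T\ge cn$ for small $\delta$ and large $n$. Fix an invariant policy. Let $B_k$ be the event that it pulls probe $k$ more than $15\delta n/64$ times in the first environment. At most $3/\delta$ of these events occur together.

Let $\mathbb Q$ be the law when all code means are $-\kappa$, all probe means are $0$, and the incumbent is unchanged. Some $k$ has $\mathbb Q(B_k)\le3/(\delta(M-1))$. The instance $\mu^{k,0}$ differs from this one by at most $\kappa$ per arm, and $\kappa^2m_1\le2(1-\delta)\ln M$. Rearranging Lemma 2 gives
$$\mathbb P_{k,0}(B_k)\le\pi_M:=\Phi\Big(\Phi^{-1}\Big(\frac3{\delta(M-1)}\Big)+\sqrt{2(1-\delta)\ln M}\Big).$$
The quantile is asymptotic to $-\sqrt{2\ln M}$, so $\pi_M\to0$.

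Outside $B_k$, (3) gives
$$L_T[\mu^{k,1}-\mu^{k,0}]\le\gamma^2\Big(\frac{15\delta n}{64}+\frac{m_2}4\Big)\le(2\lambda z)^2,\qquad\lambda:=(1+\delta)\sqrt{1-2\delta}<1.$$
Suppose the PICS at $\mu^{k,0}$ is at most $p'$. Apply Lemma 2 to the event that the incumbent is recommended and $B_k$ fails. The PICS at $\mu^{k,1}$ is then at least
$$\Phi\big(\Phi^{-1}(1-p'-\pi_M)-2\lambda z\big).$$
At $p'=p$ and $\pi_M=0$ this equals $\Phi(z-2\lambda z)>p$. By continuity, it exceeds $p'$ for some fixed $p'>p$ and all large $M$. Every invariant policy therefore has worst-case PICS at least $p'$, and Lemma 1 completes the proof. ∎

## E Analysis of Arbitrary Reductions

**Proof of Theorem 4.** We use only a bounded set of instances. By Lemma 1 it suffices to exclude invariant reductions that are $\varepsilon$-safe on this set, and then to halve $\varepsilon$.

*The schedule.* Put $\chi_J=1$ and $\chi_{j-1}=\beta_j\chi_j/2$. Let
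$$x_j=\lfloor\chi_jn\rfloor,\qquad V_j=\frac{x_{j-1}(x_j-x_{j-1})}{x_j},\qquad m_j=\lfloor4(1-2\delta)V_j\rfloor .$$
As $n\to\infty$,
$$4V_j/n\to(4-2\beta_j)\chi_{j-1}=\beta_j^2\chi_j-\beta_{j-1}^2\chi_{j-1}>0.$$
Hence $T/n\to(1-2\delta)\beta_J^2$, which exceeds $c$ for small $\delta>0$.

Choose $z$ with $3J\Phi(-z)<1/2$, and set
$$\gamma=\frac{3z}{1-\sqrt{1-\delta}},\qquad\varepsilon=\Phi(2z-\gamma)-\Phi(z-\gamma)\le\Phi(-z).$$

*The boxes.* Given arms $I_0,\dots,I_J\in[K-1]$, the box requests $I_0$ for its first $x_0$ requests, and $I_j$ for requests $x_{j-1}+1,\dots,x_j$. Define
$$Z_j=\sqrt{V_j}\,\big(\text{mean of answers }x_{j-1}+1,\dots,x_j\ -\ \text{mean of the first }x_{j-1}\text{ answers}\big).$$
Consider the instances $\mu^0=e_K$ and $\mu^j=e_K+\gamma e_{I_j}/\sqrt{V_j}$, with laws $\mathbb P_0$ and $\mathbb P_j$. Arm $K$ is best in all of them for large $n$.

Suppose $I_0,\dots,I_J$ are distinct. In the stationary problem, $Z_j$ is $\mathcal N(0,1)$ under $\mu^0$ and $\mathcal N(\gamma,1)$ under $\mu^j$. A box with these requests may recommend a wrong arm exactly when $Z_j>z$, or exactly when $Z_j\le z$. The reduction behaves identically for the two boxes, so safety implies
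$$\mathbb P_0(Z_j>z)\le2\Phi(-z),\qquad\mathbb P_j(Z_j\le z)\le\Phi(2z-\gamma).\tag{7}$$

*The reduction cannot keep up.* Let $E_j$ be the event that answer $x_j$ is given after at most $t_j$ pulls. Let $B_j$ be the event that $I_j$ is pulled more than $\delta V_j$ times before environment $j$. The event
$$G_j=E_j\cap B_j^c\cap\{Z_j\le z\}$$
is determined by the internal randomness and the first $t_j$ residuals. On it, (3) gives $L_{t_j}[e_{I_j}]\le(1-\delta)V_j$. By Lemma 2 and (7),
$$\mathbb P_0(G_j)\le\Phi\big(2z-\gamma+\gamma\sqrt{1-\delta}\big)=\Phi(-z).$$
Therefore $\mathbb P_0(E_j)\le\mathbb P_0(B_j)+3\Phi(-z)$.

Now draw $I_0,\dots,I_J$ independently and uniformly, and average over them. They are distinct except with probability $O(1/K)$, where constants depend only on $J$ and $\delta$.

The event $B_1$ is empty. For $j\ge2$, the pulls made before answer $x_{j-1}$ are independent of $I_j$ under $\mu^0$. Outside $E_{j-1}$, they include every pull before environment $j$. Markov's inequality gives
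$$\mathbb P_0(B_j\setminus E_{j-1})\le\frac{T}{(K-1)\delta V_j}=O(1/K).$$
By induction, $\mathbb P_0(E_J)\le3J\Phi(-z)+O(1/K)<1$ for large $K$. But a reduction must give all $n$ answers within $T$ pulls, so $E_J$ is certain. This is a contradiction. ∎
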